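# SpecTr++ revisited: A shorter proof that sequential draft selection is a linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn et al. [2023] showed that the best sequential transport plan for speculative decoding, with prescribed subsets of the vocabulary, can be found by a linear program. We derive this theorem in a few lines from one identity, without rewriting the problem through the inverse change of variables. The argument needs no support assumptions and also covers the optimal points at which that inverse does not exist.

## 1 Introduction

An autoregressive language model produces one token per call, which makes long outputs slow to generate. *Speculative decoding* [Leviathan et al., 2023, Chen et al., 2023] lets a cheap model propose draft tokens, which the large model then validates in a way that preserves its output distribution. Sun et al. [2023] treated validation with $k$ drafts as an optimal transport problem and proposed testing the drafts one at a time.

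Ahn et al. [2023] gave each test its own parameter. Choosing these parameters is a nonconvex polynomial problem, and their main theorem (their Theorem 2) states that it is equivalent to a linear program in $k$ variables.

**Contribution.** In this work, we give a shorter proof of that theorem. We also prove its two companion theorems, keeping the original numbering, and none of our proofs uses an outside result. The original proof is already elementary, so the saving is modest in absolute terms. Subsection 4.1 lists the steps that disappear.

**Three corrections.** The printed statements need the following amendments, each forced by an example below.

- For an empty subset $\Omega_i$, the linear program must set $u_i=0$ rather than $u_i=u_{i-1}$ (Subsection A.1).
- The printed conversion rule can read $0/0$ at an optimal point. We extend it to every feasible point (Subsection 4.2).
- Optimality in Theorem 1 holds for the transport cost in equation (2) of Ahn et al., the probability of rejecting every draft. It can fail for the literal membership cost (Subsection A.2). This does not affect the main theorem.

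## 2 Preliminaries: optimal transport and sequential selection

### 2.1 Speculative sampling as a transport problem

Let $p$ and $q$ be the draft and target distributions on a finite vocabulary $\Omega$. Given independent drafts $X_1,\dots,X_k\sim p$, a validation rule outputs a token $Y$. It is a *valid coupling* of $p^{\otimes k}$ and $q$ if $Y\sim q$. Its *membership cost* is $\mathbb P(Y\notin\{X_1,\dots,X_k\})$ [Sun et al., 2023].

The least membership cost can be computed efficiently [Hu et al., 2025], and an optimal plan can be approximated by convex minimization [Thomas and Pal, 2025]. Our subject is the following smaller family of plans.

### 2.2 The sequential schemes of Ahn et al. [2023]

Fix arbitrary subsets $\Omega_1,\dots,\Omega_k\subseteq\Omega$, and put

$$\gamma_i:=\min\Big\{\frac{p(x)}{q(x)}: x\in\Omega_i,\ q(x)>0\Big\},\qquad q(x\mid\Omega_i):=\frac{q(x)}{q(\Omega_i)}\quad\text{for }x\in\Omega_i.$$

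If $q(\Omega_i)=0$, we define both to be $0$. Thus $q(\Omega_i)\,q(x\mid\Omega_i)=q(x)$ always holds on $\Omega_i$.

> **Algorithm 1** Sequential selection [Ahn et al., 2023]
>
> **input:** drafts $X_1,\dots,X_k$ and parameters $\alpha_i\in[0,\gamma_i]$.
>
> **for** $i=1,\dots,k$: accept $X_i$ with probability $\alpha_iq(X_i)/p(X_i)$ if $X_i\in\Omega_i$, and with probability $1$ otherwise. Stop at the first acceptance.
>
> **output:** the accepted draft or, if there is none, a sample from a residual distribution $\nu$.

The range $[0,\gamma_i]$ keeps the acceptance probabilities in $[0,1]$. When $q(\Omega_i)=0$, the parameter $\alpha_i$ has no effect, so fixing it at $0$ loses nothing.

Given that step $i$ is reached, it draws and accepts the token $x$ with probability

$$r_i(x):=\begin{cases}\alpha_i\,q(x)&\text{if }x\in\Omega_i,\\ p(x)&\text{otherwise.}\end{cases}$$

It therefore rejects with probability $1-\sum_x r_i(x)=p(\Omega_i)-\alpha_iq(\Omega_i)$. The probability that the first $i$ drafts are all rejected is

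$$u_i=\prod_{j=1}^{i}\big(p(\Omega_j)-\alpha_jq(\Omega_j)\big),\qquad u_0:=1. \tag{1}$$

Following Ahn et al., we call $u_k$ the **transport cost**. Equation (1) is the substitution in their main theorem. It need not be invertible, even at an optimum.

**Example 1 (Bernoulli drafts).** Take their example $p=\mathsf{Bern}(1/2)$, $q=\mathsf{Bern}(3/4)$, $\Omega_i=\{0\}$, but with $k=3$ drafts instead of two. Let $\alpha_1=0$ and $\alpha_2=2$. The first step accepts only the token $1$ and the second accepts everything. The output has law $q$ and the transport cost is $0$. Since the third step is never reached, every $\alpha_3\in[0,2]$ gives the same point $u=(1/2,0,0)$.

## 3 A direct route to the linear program

### 3.1 Which $\alpha_i$'s give a valid coupling?

With $u_i$ standing for the polynomial (1), the optimization problem of Ahn et al. is

$$\boxed{\begin{aligned}\min_{\alpha_1,\dots,\alpha_k}\quad&u_k\\ \text{s.t.}\quad&\textstyle\sum_{i=1}^k u_{i-1}r_i(x)\le q(x)\quad\forall x\in\Omega&&(\triangleright\text{ budget})\\ &0\le\alpha_i\le\gamma_i\quad\forall i&&(\triangleright\text{ range})\end{aligned}}\tag{$\mathsf{OPT}_k$}$$

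**Theorem 1.** *Parameters $\alpha_i\in[0,\gamma_i]$ make Algorithm 1 a valid coupling, for a suitable $\nu$, if and only if they are feasible for $(\mathsf{OPT}_k)$. Hence a solution of $(\mathsf{OPT}_k)$ has the least transport cost among all valid couplings of this form with the given subsets.*

*Proof.* The loop outputs $x$ with probability $A(x):=\sum_iu_{i-1}r_i(x)$, and $A$ has total mass $1-u_k$. The output law is $A+u_k\nu$, so validity forces $A\le q$. Conversely, if $A\le q$, then $q-A$ is nonnegative with total mass $u_k$. It therefore equals $u_k\nu$ for some distribution $\nu$. □

### 3.2 Why is $(\mathsf{OPT}_k)$ a linear program?

Now let $u_1,\dots,u_k$ be free variables, with $u_0=1$, and abbreviate the linear forms

$$m_i:=p(\Omega_i)\,u_{i-1}-u_i,\qquad f_i(x):=\begin{cases}m_i\,q(x\mid\Omega_i)&\text{if }x\in\Omega_i,\\ u_{i-1}\,p(x)&\text{otherwise.}\end{cases}$$

The linear program is

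$$\boxed{\begin{aligned}\min_{u_1,\dots,u_k}\quad&u_k\\ \text{s.t.}\quad&\textstyle\sum_{i=1}^k f_i(x)\le q(x)\quad\forall x\in\Omega&&(\triangleright\text{ budget})\\ &0\le m_i\le\gamma_i\,q(\Omega_i)\,u_{i-1}\quad\forall i&&(\triangleright\text{ range})\end{aligned}}\tag{$\mathsf{LP}_k$}$$

For nonempty subsets, this is the program of Ahn et al., constraint for constraint. For $\Omega_i=\emptyset$, the range constraint gives the corrected value $u_i=0$. As they do, we count each two-sided range constraint once.

**Theorem 2 (Main theorem of Ahn et al. [2023]).** *The problem $(\mathsf{OPT}_k)$ is equivalent to the linear program $(\mathsf{LP}_k)$, with $k$ variables and $|\Omega|+k$ constraints. Precisely, the substitution (1) maps the feasible set of $(\mathsf{OPT}_k)$ onto that of $(\mathsf{LP}_k)$ and preserves the objective. Moreover, the rule*

$$\alpha_i:=\frac{m_i}{q(\Omega_i)\,u_{i-1}}\quad\text{if }m_i>0,\qquad \alpha_i:=0\quad\text{if }m_i=0 \tag{2}$$

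*sends each feasible $u$ to a feasible preimage $\alpha$, and hence each optimal $u$ to an optimal $\alpha$.*

Rule (2) agrees with the printed rule $\alpha_i=\frac{p(\Omega_i)}{q(\Omega_i)}-\frac{u_i}{q(\Omega_i)u_{i-1}}$ wherever the latter is defined, and it gives $\alpha_i=0$ when $\Omega_i=\emptyset$.

*Proof.* Read one factor at a time, (1) is equivalent to

$$\boxed{m_i=\alpha_i\,q(\Omega_i)\,u_{i-1}\qquad\text{for all }i.}\tag{$\star$}$$

Under $(\star)$ we have $f_i=u_{i-1}r_i$, so the two programs have the same budget constraints and the same objective. Only the ranges remain to be matched.

If $\alpha$ is in range, multiplying $0\le\alpha_i\le\gamma_i$ by the product of probabilities $q(\Omega_i)u_{i-1}\ge0$ shows that its image $u$ is in range.

If $u$ is in range, then each $\alpha_i$ in (2) lies in $[0,\gamma_i]$ and satisfies $(\star)$. This is immediate when $m_i=0$. Otherwise it follows from $0<m_i\le\gamma_iq(\Omega_i)u_{i-1}$, which makes the denominator positive. □

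**What does $(\star)$ count?** Both sides are the probability that the algorithm stops at step $i$ with a token of $\Omega_i$. The right side adds up the acceptances. The left side takes the probability of reaching step $i$ with $X_i\in\Omega_i$ and subtracts the rejections. Given this event, the output has law $q(\cdot\mid\Omega_i)$ *whatever $\alpha$ is*, which explains why the budget is linear in $u$.

**Different draft distributions.** Neither proof compares the draft distributions at different steps. Replacing $p$ by $p_i$ at step $i$ therefore proves both theorems for independent drafts $X_i\sim p_i$, the setting of Appendix B of Ahn et al.

### 3.3 Updating the subsets

The iterative scheme of Ahn et al. solves $(\mathsf{OPT}_k)$, replaces each $\Omega_i$ by $\{x\in\Omega_i:\alpha_iq(x)<p(x)\}$, and repeats until no subset changes. We include its guarantee for completeness. The monotonicity argument is theirs, and we supply the iteration count.

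**Theorem 3.** *Let $p,q>0$ and $|\Omega|\ge2$, and suppose the initial program is feasible. Then the transport cost never increases, and the scheme stops within $k|\Omega|$ iterations.*

*Proof.* A deleted token has $\alpha_iq(x)=p(x)$, so deleting it leaves $r_i$ unchanged. The current solution thus stays feasible with the same cost, after resetting $\alpha_i$ to $0$ if $\Omega_i$ becomes empty. The next optimum, which exists by compactness, is no worse.

Every iteration except the last deletes a token. If $p\ne q$, the budget gives $r_1\le q$, so $\Omega_1$ is never empty and at most $k|\Omega|-1$ deletions occur. If $p=q$, any subset that changes becomes empty, so at most $k\le k|\Omega|-1$ iterations delete anything. □

## 4 What does the shorter proof change?

### 4.1 Comparison with earlier arguments

The only earlier proof of Theorem 2 that we know is in Appendix A.2 of Ahn et al. [2023], repeated for different draft distributions in their Appendix B.2. It has four steps:

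1. Form the ratio $u_i/u_{i-1}$ and solve for $\alpha_i$ as a rational function of $u$.
2. Substitute this function into $r_i$.
3. Insert the result into the budget sum and cancel the denominators $u_{i-1}$.
4. Substitute it into the range constraint and clear the denominators again.

The substitution and the linear program are theirs, and $(\star)$ is their recursion with no denominator. The simplification is to notice that the left side of $(\star)$ already occurs in $(\mathsf{LP}_k)$, while the product $\alpha_iu_{i-1}$ on its right side already occurs in $(\mathsf{OPT}_k)$. The budgets then agree term by term, so Steps 2 and 3 disappear, and Step 4 becomes the scaling of an interval. We divide only to produce the conversion rule, and only by a positive number.

The shorter argument also covers more. The four steps assume $u_{i-1}>0$, which fails in Example 1, so they would need a further argument at such points. They also treat empty subsets separately. In our proof, both situations fall under $m_i=0$.

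The principle of linearizing a sequential decision problem by using unconditional probabilities is classical. It goes back at least to Manne [1960] and Derman [1962], and Buchbinder et al. [2014] use it for secretary problems. The residual argument in Theorem 1 is the usual one from speculative sampling.

In speculative decoding, the closest later work is that of Chen et al. [2026]. They also use unconditional acceptance probabilities, and they find the optimal rule among *all* sequential verifiers. Their rule is not restricted to the form of Algorithm 1 with prescribed subsets, so their result does not give Theorem 2. They also distinguish an accepted draft from a residual sample that happens to match one. That distinction underlies Subsection A.2.

### 4.2 Back to the Bernoulli example (Example 1)

At the optimal point $u=(1/2,0,0)$, the printed rule for $\alpha_3$ contains $u_3/u_2=0/0$. Here $p(\Omega_i)=1/2$ and $q(\Omega_i)=1/4$, so $(m_1,m_2,m_3)=(0,1/4,0)$. Rule (2) returns $\alpha=(0,2,0)$, one of the optimal plans of Example 1.

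## A Deferred counterexamples

These examples justify the corrections in Section 1. The proofs above do not depend on them.

### A.1 The convention for empty subsets

Let $k=1$, $p=q$ and $\Omega_1=\emptyset$. The draft is always accepted, so $(\mathsf{OPT}_1)$ has value $0$. The printed convention $u_1=u_0$ would give the linear program the value $1$.

### A.2 Transport cost versus membership cost

The membership cost is at most $u_k$, and it can be smaller because the residual sample may equal a rejected draft. We show that the two costs can have different minimizers. Let $k=2$, $\Omega=\{a,b,c\}$, and

$$p=\big(\tfrac12,\tfrac14,\tfrac14\big),\qquad q=\big(\tfrac38,\tfrac14,\tfrac38\big),\qquad \Omega_1=\{a\},\qquad\Omega_2=\{b\}.$$

The range constraints of $(\mathsf{LP}_2)$ are $0\le u_1\le\frac12$ and $0\le u_2\le\frac{u_1}4$. Also,

$$f_1+f_2=\Big(\frac12-\frac{u_1}2,\ \ \frac14+\frac{u_1}4-u_2,\ \ \frac14+\frac{u_1}4\Big).$$

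The three budget constraints therefore read $u_1\ge\frac14$, $u_2\ge\frac{u_1}4$ and $u_1\le\frac12$. The feasible set is the segment $\frac14\le u_1\le\frac12$, $u_2=\frac{u_1}4$, on which $(\star)$ determines $\alpha$ uniquely.

If both drafts are rejected, then $(X_1,X_2)=(a,b)$. The output thus misses the drafts exactly when it is a residual sample equal to $c$. For any valid coupling, this has probability

$$q(c)-f_1(c)-f_2(c)=\frac18-\frac{u_1}4.$$

The unique solution of $(\mathsf{OPT}_2)$ has $u_1=\frac14$ and $\alpha=(\frac23,0)$, and its membership cost is $\frac1{16}$. The feasible point with $u_1=\frac12$ and $\alpha=(0,0)$ has membership cost $0$. Hence the optimality in Theorem 1 must refer to the transport cost.
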